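# FUNCTIONAL ORDER WITHOUT NON-CANCELLATION: AN EXACT VALUATION RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a frozen linear *chart* generates a network's weights, each block's gradient scales near the base point as a power of the latent scale, its *functional order*. The known valuation rule bounds this power from the computation graph, and identifies it only by assuming that the leading term does not cancel. We remove that assumption. Doing so requires a new rule, because the assumption fails for every chart on a transformer whose weights and biases are all generated. The missing quantity is the order at which tokens differ from one another. Our rule tracks it, and is exact on every graph built from affine, residual, activation, gating, pooling, stabilized layer-normalization and softmax-attention layers. This holds at any depth and any width of at least three, for almost all inputs, frozen weights and charts. The rule gives the Fisher order for all labels, and the cross-entropy gradient order unless the batch is exactly class-balanced. It extends to random sign charts and to ReLU layers with exponentially small failure probability.

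## 1 INTRODUCTION

Generate every weight and bias of a transformer from a chart centred at zero, and shrink the latent vector by a factor $\varepsilon$. Counting small factors on the computation graph assigns the power six to both the query and the key matrix. The key gradient does scale as $\varepsilon^6$, but the query gradient scales as $\varepsilon^7$. The keys are led by a bias common to all tokens, and the softmax ignores it.

The count comes from the valuation rule of Anonymous (2027, Theorem 2). That theorem bounds a block's gradient by $O(\varepsilon^{\bar v})$, with $\bar v$ read from the graph. It concludes that the order equals $\bar v$ under *non-cancellation*, the hypothesis that the coefficient of $\varepsilon^{\bar v}$ does not vanish on an open set. The chart independence in its Theorem 3(c) rests on the same hypothesis, which is checked numerically. This leaves open when the hypothesis holds, and what the order is when it fails.

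We answer both questions for the layers from which transformers are built. The difficult direction is the lower bound on the gradient, since softmax and normalization produce terms of both signs and many paths can tie for the lowest power. Our proof moves the tokens towards one another while the weights shrink. Along that curve, a linear-independence property of three vectors passes through every layer. Our contributions are:

- **We give an exact valuation rule.** Three powers per node determine the order of every block, with no non-cancellation hypothesis (Theorem 1).
- **We prove that random charts preserve the order.** Two latent coordinates suffice almost surely, and one can fail. For discrete charts the failure probability decays exponentially in the chart dimension (Theorem 2).
- **We extend the rule to ReLU layers, fixed data and convolutions** (Theorem 3 and Proposition 1).
- **We show that the earlier rule can be off by any amount**, on residual transformers and for every chart (Corollary 1).

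The results have limits. They do not cover batch normalization, tied weights, or the arbitrary multilinear nodes that Anonymous (2027) allows. For the last class no graph rule can be exact, since the graph does not distinguish $H+H$ from $H-H$. For the plain cosine charts in that paper's experiments, we prove the sharper upper bound but not equality.

## 2 RELATED WORK

**Frozen charts.** Li et al. (2018) train in random subspaces built from dense, sparse and Fastfood maps (Le et al., 2013), and Sen & Mukherjee (2026) generate weights from a frozen orthogonal map. Functional order, and the idea of propagating powers through the graph, are due to Anonymous (2027). That paper discards token-constant terms in the backward signal at a softmax. Its rule still charges the query the uncentred power of the keys, and the key the uncentred power of its input.

**Token collapse and attention gradients.** Dong et al. (2021) bound the token spread after attention by a cubic in the spread before it. Noci et al. (2022) show that, under uniform attention, the query Jacobian of a layer is governed by the token covariance. The redundancy of the key bias is also known (Namazifar et al., 2023). The upper bounds in our attention rule express these mechanisms. Our addition is that they compose exactly on a general graph.

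**Rates near degenerate weights.** Shirodkar (2026) derives Fisher decay rates along a dead direction aligned across layers, including a shortest-path rule for residual graphs. Here whole tensors vanish, in generic directions. Konda (2026) obtains local loss exponents for stacks of normalized attention. Chen & Luo (2025) and Im et al. (2026) analyse early transformer training through leading gradient terms. Rawal & DeWeese (2026) relate escape times to the number of small layers in fully connected networks.

**Proof tools.** Establishing a generic property by one specialization is standard (see Kileel et al., 2019, for networks). So are polarization and the use of sign symmetry for ReLU units (see Hanin, 2018, for the latter).

## 3 THEORY

We define the hosts (Section 3.1), state the rule (Section 3.2), and then widen the class of charts and layers (Sections 3.3 and 3.4). All proofs are in Appendix A.

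### 3.1 FROM CHARTS TO HOSTS

Each tensor is frozen, generated at a nonzero base, or generated at a zero base. The generated tensors are partitioned into groups, and group $a$ has weights
$$\theta_a=\theta_a^{(0)}+C_a^\top z_a,\qquad z_a\in\mathbb R^{d_a}.$$
A group may be a single tensor or the whole host. Its functional order along $z=\varepsilon u$ is
$$\operatorname{ord}_a=\lim_{\varepsilon\downarrow0}\frac{\log\|\nabla_{z_a}\mathcal L(\varepsilon u)\|}{\log\varepsilon}.$$

**Definition 1 (Standard host).** A host processes each of $N$ examples through a directed acyclic graph. Its nodes are arrays with $T\ge2$ rows, one per token, and at least three columns. Its sources are *inputs*, either separate for each example or shared, as a frozen positional table is.

A *projection* of a node $H$ is $Y=HW+\mathbf 1b$, where one of the two terms may be absent. Every projection has its own tensors and is used once. With $A$ an earlier node and $Y$ a projection of an earlier node, every other node is one of the following.

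1. An affine node, $Y$ or $A+Y$.
2. An entrywise activation $\sigma(Y)$, where $\sigma$ is real analytic with a zero of finite order $k\ge1$ at $0$.
3. A gate $A\odot Y$. This includes normalization gains.
4. A normalization of each row of $A$ by $\mathcal N(x)=\Pi x/(\operatorname{mean}((\Pi x)^2)+\delta)^{1/2}$, where $\Pi$ is the centring projector or the identity and $\delta\ge0$.
5. Pooling, which replaces every row of $A$ by the mean row.
6. Attention $\operatorname{softmax}(QK^\top)V$, full or causal. Here $Q$ is a projection of any earlier node, and $K,V$ are projections of a common earlier node $H$.

The logits $f_j$ of example $j$ are the last row of a final projection, which may have any width. The loss is $\mathcal L=\sum_j\mathcal L_j(f_j)$ with each $\mathcal L_j$ real analytic. A normalization with $\delta=0$ must read an *anchored* node, as defined in Section 3.2. Normalizations with $\delta>0$ are unrestricted.

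Multi-head attention is a chain of affine nodes that read separate heads. The *frozen state* $\omega$ consists of the inputs, the frozen tensors and the nonzero base values. For a softmax output with at least two classes, the pullback Fisher of group $a$ is $F_a=N^{-1}\sum_jJ_j^\top\Sigma(f_j)J_j$. Here $J_j=\partial f_j/\partial z_a$, and $\Sigma(f)$ is the covariance of a one-hot label drawn from $\operatorname{softmax}(f)$.

### 3.2 VALUATION: THREE POWERS DECIDE THE ORDER

Fix a generated tensor $W_\ell$. For each tensor $W$, let $\nu_W=1$ if it is generated at a zero base and $\nu_W=0$ otherwise. Let $\tau_W=0$ if $W=W_\ell$ and $\tau_W=\infty$ otherwise. An absent tensor has $\nu=\tau=\infty$.

**Definition 2 (Exact valuation).** Each node and projection receives a power $v$ for its value, a power $w$ for the differences between its tokens, and a power $t$ for its derivative in $W_\ell$:

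| Node | $v$ | $w$ | $t$ |
|---|---|---|---|
| input | $0$ | $0$ | $\infty$ |
| $HW+\mathbf 1b$ | $\min(v_H+\nu_W,\nu_b)$ | $w_H+\nu_W$ | $\min(t_H+\nu_W,\ v_H+\tau_W,\ \tau_b)$ |
| $A+Y$ | $\min(v_A,v_Y)$ | $\min(w_A,w_Y)$ | $\min(t_A,t_Y)$ |
| $\sigma(Y)$ | $kv_Y$ | $w_Y+(k-1)v_Y$ | $t_Y+(k-1)v_Y$ |
| $A\odot Y$ | $v_A+v_Y$ | $\min(w_A+v_Y,\ v_A+w_Y)$ | $\min(t_A+v_Y,\ v_A+t_Y)$ |
| norm., $\delta>0$ | $v_A$ | $w_A$ | $t_A$ |
| norm., $\delta=0$ | $0$ | $w_A-v_A$ | $t_A-v_A$ |
| pooling | $v_A$ | $\infty$ | $t_A$ |
| full attention | $v_V$ | $w_Q+w_K+w_V$ | $t_{\rm att}$ |
| causal attention | $v_V$ | $w_V$ | $t_{\rm att}$ |

Here
$$t_{\rm att}=\min\big(t_V,\ \ t_Q+w_K+w_V,\ \ v_Q+w_H+\tau_{W_K}+w_V\big).\tag{1}$$
Let $t_\ell$ be the power $t$ of the logits, and let $t_a$ be the minimum of $t_\ell$ over group $a$.

*Anchoring* is also read from the graph. Inputs are anchored. A projection or affine node is anchored if the minimum defining its $v$ is attained by a bias or by an anchored argument. An activation, gate or normalization is anchored if all its arguments are. Nothing else is anchored. For example, a residual stream is anchored whenever its embedding contributes at leading order.

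Put $R(f)=\sum_j\nabla\mathcal L_j(f)$. The *label condition* is that $R(0)\ne0$, or that the logits have $v=0$ and $R\not\equiv0$. For cross-entropy, it fails only when the logits have $v>0$ and all classes are exactly equally frequent in the batch.

**Theorem 1 (Exact valuation rule).** Consider a standard host and a group $a$.

(a) For every chart, frozen state and direction $u$,
$$\|\nabla_{z_a}\mathcal L(\varepsilon u)\|=O(\varepsilon^{t_a}),\qquad \operatorname{tr}F_a(\varepsilon u)=O(\varepsilon^{2t_a}),$$
with $\varepsilon^\infty=0$. At normalizations with $\delta=0$, this requires that $\Pi$ not annihilate the coefficient of $\varepsilon^v$ in any incoming row.

(b) Let $d_a\ge2$ and $t_a<\infty$. For almost every frozen state, Haar-almost every chart with orthonormal rows, and almost every $u$,
$$\operatorname{tr}F_a(\varepsilon u)=\Theta(\varepsilon^{2t_a}).$$
Under the label condition, also
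$$\|\nabla_{z_a}\mathcal L(\varepsilon u)\|=\Theta(\varepsilon^{t_a}),\qquad\text{so that}\qquad\operatorname{ord}_a=t_a .$$

In this setting, the non-cancellation hypothesis of Anonymous (2027) becomes a comparison of two integers. If $t_\ell=\bar v(W_\ell)$, it holds for almost every chart. If $t_\ell>\bar v(W_\ell)$, it fails for every chart.

The conditions in (b) cannot be dropped:

- **Generic inputs.** If all tokens coincide, every query gradient is zero.
- **Labels.** A generated bias in the final projection has $t_\ell=0$. When the logits vanish at the base point, its gradient tends to $R(0)$.
- **Two coordinates.** Take $\mathcal N(XW)W'$ with $\delta=0$, $W'$ frozen and $W$ generated at a zero base. Then $t_\ell=-1$, but scale invariance makes the gradient zero on every one-dimensional chart.

### 3.3 CHARTS: DISCRETE AND STRUCTURED MAPS KEEP THE ORDER

A statement about almost every chart does not reach sign matrices or fast transforms. The next result does, and it does not need orthonormal rows.

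**Theorem 2 (Chart independence).** Let every stabilizer $\delta$ be positive, assume the label condition, and let $t=t_a<\infty$. The following hold for almost every frozen state.

(a) If the charts and $u$ are random and $(C_b^\top u_b)_b$ has a density, then $\operatorname{ord}_a=t$ almost surely, even when $d_a=1$.

(b) Suppose that all chart rows are independent, that each lies in any given linear hyperplane with probability at most $\kappa$, and that every chart has at least $d$ rows. With probability at least
$$1-(t+1)\Pr[\operatorname{Bin}(d,1-\kappa)\le t]$$
over the charts, $\operatorname{ord}_a=t$ for almost every $u$.

Part (a) covers Fastfood maps, whose Gaussian diagonal supplies the density. Part (b) covers independent signs, with $\kappa=1/2$. At order four, 32 rows give a failure probability below $5\cdot10^{-5}$, whatever the size of the host.

### 3.4 RELU LAYERS, FIXED DATA AND CONVOLUTIONS

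An almost-sure statement is false for ReLU. When a symmetrically distributed bias alone leads the pre-activation, all $n$ units are off with probability $2^{-n}$. The following bound matches this rate up to a polynomial factor in $n$.

**Theorem 3 (ReLU hosts).** Let every stabilizer be positive and assume the label condition. Allow ReLU activations, counted with $k=1$. Assume that each has $v_Y\ge1$ and is read only by projections, possibly after pooling. Let their widths be $n_1,n_2,\dots$.

Draw Haar charts with $d_a\ge2$, a standard Gaussian $u$, and a frozen state $\omega$, all independently. Assume that $\omega$ has a density invariant under negating the incoming weights and bias of any ReLU unit. If $t_a<\infty$, then
$$\Pr[\operatorname{ord}_a=t_a]\ \ge\ 1-\sum_r\Pr[\operatorname{Bin}(n_r,\tfrac12)\le t_a].$$

The bound does not depend on the number of tokens or examples.

**Proposition 1 (Fixed data and token mixing).** When every stabilizer is positive, Theorems 1–3 remain valid, with the same powers, under the following changes.

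(i) A shared input $B$ is replaced by $B+X_jE$. The data $X_j$ are arbitrary and fixed, and $E$ is a tensor outside group $a$.

(ii) A term $HW$ is replaced by $HW+\sum_iS_iHW_i$, with $(W,W_1,\dots)$ counted as one tensor. The $S_i$ are fixed $T\times T$ matrices and may depend on the example. If the host contains attention, each $S_i$ must have equal row sums.

Part (i) covers a vision transformer with a generic frozen positional table on every batch of images, for every block after the patch embedding. Part (ii) covers size-preserving convolutions, and message passing with a separate root weight.

## 4 INSTANCES

Consider a residual transformer with any number of blocks and heads, and activations with $k=1$. Its normalizations, placed before or after the residual sums, have $\delta>0$ and no affine parameters. All tensors in the blocks and the head are generated at a zero base.

**Corollary 1 (Transformer orders).**

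(a) If the stream enters the first block with $v=w=0$, the head matrix has $t_\ell=0$. The value, output and feed-forward matrices have $t_\ell=2$, and the query and key matrices have $t_\ell=4$.

(b) Suppose instead that the stream is produced from the data by $m\ge1$ successive projections, and that every projection has a weight matrix and a bias, both generated at a zero base. In every block,
$$t_{W_Q}=2m+5,\qquad t_{W_K}=2m+4,\qquad t_{b_K}=\infty .$$
The rule of Anonymous (2027) assigns at most $m+5$ to both matrices.

Part (a) gives the integers that Anonymous (2027) predicts and measures. In part (b), that paper's upper bound stays valid but misses the query's order by at least $m$. The case $m=1$ is the example of Section 1.

## 5 CONCLUSION

For standard hosts, the computation graph determines the generic functional order, provided that the spread of the tokens is tracked along with their size. Random charts of very small dimension preserve this order. Exact rules for batch normalization, for gradients on exactly balanced batches, and for plain cosine charts remain open.

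## A PROOFS AND TECHNICAL CONDITIONS

We first work without a chart. Write the generated weights as $\theta^{(0)}+\varepsilon U$ with $U$ unrestricted. A dot denotes the derivative in $W_\ell$ along a direction $\dot W$, which we call a *tangent*. The point $p=(\omega,U,\dot W)$ ranges over a Euclidean space. Every tensor equals $\varepsilon^{\nu}(\hat W+O(\varepsilon))$, where $\hat W$ is a free block of coordinates of $p$.

The *new parameters* of a node are the coordinates belonging to its projections, including $\dot W$ if $W_\ell$ is one of their tensors. Earlier nodes do not depend on them. We write $H_i$ for row $i$ and $H^\circ=H-\mathbf 1H_1$. A vector is *constant* if it is a multiple of $\mathbf 1$.

We use two standard facts. A nonzero real-analytic function on a connected open set has a null zero set. The complement in Euclidean space of finitely many analytic sets of codimension at least two is connected.

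### A.1 THE UPPER BOUNDS

Call $p$ *regular* if it satisfies the requirement in Theorem 1(a), checked in topological order.

**Lemma 1.** The regular points form an open set. For every node or projection $H$ and every regular $p_0$, the arrays $\varepsilon^{-v}H$, $\varepsilon^{-w}H^\circ$ and $\varepsilon^{-t}\dot H$ extend from $\varepsilon>0$ to analytic functions of $(\varepsilon,p)$ near $(0,p_0)$. An infinite power means that the corresponding array is zero.

*Proof.* We use induction in topological order. The table gives $0\le v\le w$ and $v<\infty$ throughout.

If $\delta=0$, then $\mathcal N(A)=\mathcal N(\varepsilon^{-v_A}A)$. The rescaled array has powers $(0,w_A-v_A,t_A-v_A)$. Regularity is an open condition on its limiting rows, and makes $\mathcal N$ analytic there. All other layers are analytic everywhere. So each value is analytic, and each tangent is analytic after multiplication by a power of $\varepsilon$. An analytic function that is $O(\varepsilon^r)$ at every nearby $p$ is divisible by $\varepsilon^r$. It therefore suffices to prove the three bounds.

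For projections, sums, gates and pooling, they follow from the product rule and $(\mathbf 1b)^\circ=0$. For activations, use $\sigma(y)=O(|y|^k)$ and $\sigma'(y)=O(|y|^{k-1})$ on bounded sets. For normalizations, use the local boundedness of the derivative, together with $\mathcal N(0)=0$ when $\delta>0$.

For attention, shift invariance gives $P=\operatorname{softmax}(QK^{\circ\top})$. The rows of $P$ sum to one, so the output $Z$ satisfies
$$Z=\mathbf 1V_1+PV^\circ,\qquad Z^\circ=P^\circ V^\circ,\qquad \dot Z=P\dot V+\dot PV^\circ .$$
The matrix $P^\circ$ is bounded, and is $O(\|Q^\circ\|\|K^\circ\|)$ when there is no mask. This gives $v$ and $w$. Next,
$$\dot P=O\big(\|\dot Q\|\|K^\circ\|+\|Q\|\|\dot K^\circ\|\big),\qquad \dot K^\circ=H^\circ\dot W_K+\dot H^\circ W_K .$$
These give the three terms of (1) and one more, from $\dot H^\circ W_K$. The power of that term is at least
$$t_H+w_V=t_H+\nu_{W_V}+w_H\ \ge\ t_V+w_H,\tag{2}$$
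so it is $O(\varepsilon^{t_V})$. ∎

### A.2 NEARLY EQUAL TOKENS

Fix $\eta>0$. Give each input the value
$$\mathbf 1x+\varepsilon^\eta e_T\xi,\tag{3}$$
where the row vectors $x,\xi$ depend on the source but not on the example. With the other coordinates held fixed, this defines a curve $p(\varepsilon)$ with a limit $p_0$.

In this subsection, the powers are those of the table run with $w=\eta$ at the inputs. The powers $v$ are unchanged, and by induction $w>v$ at every node.

Along the curve all examples agree. At every node the first $T-1$ rows also agree, for all values of the weights, and hence so do their tangents. Put
$$\Delta H=H_T-H_1,\qquad \dot H^\pi=(1-\pi)\dot H_1+\pi\dot H_T,\qquad \pi\in\{1,T^{-1},T^{-2},\dots\}.$$

**Lemma 2.** For almost every choice of the vectors $x,\xi$ and the non-input coordinates of $p$, every node has expansions
$$H_1=\varepsilon^v(h+o(1)),\qquad \Delta H=\varepsilon^w(s+o(1)),\qquad \dot H^\pi=\varepsilon^t(g^\pi+o(1)).$$
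Call $s$ (if $w<\infty$) and each $g^\pi$ (if $t<\infty$) a *companion* of $h$. Then:

(i) $h$ is not constant and has at least two nonzero entries.

(ii) $\mathbf 1,h,y$ are linearly independent for every companion $y$.

*Proof.* An input has $(h,s)=(x,\xi)$, and the claim holds because the width is at least three.

At a later node, fix earlier parameters for which the claim holds. The leading coefficients computed below are analytic functions of the new parameters. There are countably many conditions, and each says that some analytic function is nonzero. It is therefore enough to find, for each condition separately, one value of the new parameters that satisfies it. Fubini's theorem then completes the step.

Since $w>v$, all rows of a node have the same leading value. The expansions at $\pi=1$ and $\pi=1/T$ show that every row of $\dot H$ is $O(\varepsilon^t)$. Thus a layer acting row by row transforms $s$ and each $g^\pi$ by the same leading derivative. Below, $\alpha,\alpha',\beta,\beta'\in\{0,1\}$ record which terms attain a minimum in the table.

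*Projections.* We claim:

> $(*)$ The vector $h_Y$ is a surjective linear function of the new parameters. So is the pair $(h_Y,y_Y)$, for each companion $y_Y$.

We have $h_Y=\alpha h_H\hat W+\alpha'\hat b$, with $(\alpha,\alpha')\ne0$ and $h_H\ne0$. If the companion is a tangent and $W_\ell$ is $W$ or $b$, then $H$ has no tangent. In that case $y_Y$ is $h_H\dot W$ or $\dot W$, which can be chosen independently of $h_Y$. In every other case $y_Y=y_H\hat W$, where $y_H$ and $h_H$ are linearly independent. This proves $(*)$ at any output width, and settles an affine node equal to $Y$.

*Sums.* Here $h=\alpha h_A+\alpha'h_Y$ and $y=\beta y_A+\beta'y_Y$.

- If $\alpha'=\beta'=0$, both conditions are inherited from $A$.
- If $\alpha'=\beta'=1$, the pair $(h,y)$ is arbitrary by $(*)$.
- Otherwise, one of $h,y$ is a non-constant vector inherited from $A$ and the other is arbitrary. Width at least three gives (ii).

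In each case $h$ is inherited or arbitrary, which gives (i).

*Activations.* Let $\varphi=\sigma$ if $v_Y=0$, and let $\varphi$ be the leading monomial of $\sigma$ otherwise. Then $h=\varphi(h_Y)$ and $y=\varphi'(h_Y)\odot y_Y$. Since $\varphi$ is analytic and not constant, we can choose $h_Y$ so that (i) holds and $\varphi'(h_Y)$ has no zero entry. Then $y$ is arbitrary by $(*)$.

*Gates.* Here $h=h_A\odot h_Y$ and $y=\beta\,y_A\odot h_Y+\beta'h_A\odot y_Y$. Taking $h_Y=\mathbf 1$ and $y_Y=0$ gives (i), and also (ii) when $\beta=1$. When $\beta=0$, choose two coordinates $c\ne c'$ at which $h_A$ is nonzero, and take $h_Y=e_c$ and $y_Y=e_{c'}$.

*Normalizations.* The derivative of $\mathcal N$ at $x$ sends $y$ to a positive multiple of $\Pi y$ plus a multiple of $\Pi x$. We evaluate it at $0$ if $\delta>0$ and $v_A>0$, and at $h_A$ otherwise. Modulo constant vectors, $h$ is a positive multiple of $h_A$, and $y$ is a positive multiple of $y_A$ plus a multiple of $h_A$. So $h$ is not constant and (ii) is preserved. Moreover, $h$ is either a multiple of $h_A$ or a nonzero vector with zero sum, so it has two nonzero entries.

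*Pooling.* Here $h=h_A$, the difference is zero, and $g^\pi=g_A^{1/T}$.

*Attention.* Let $\psi(r)=e^r/(T-1+e^r)$, so that $\psi(0)=1/T$ and $\psi'(0)>0$. A row that cannot see the last token has $Z_i=V_1$. Every other row has
$$Z_i=V_1+\psi(Q_i\cdot\Delta K)\,\Delta V,\tag{4}$$
where $Q_i\cdot\Delta K\to0$ because $w_K>0$. Hence $h_Z=h_V$, and
$$s_Z=\psi'(0)(s_Q\cdot s_K)\,s_V\quad\text{(full)},\qquad s_Z=s_V/T\quad\text{(causal)}.$$
The three projections have disjoint new parameters, so $(*)$ gives (i), and (ii) for $s_Z$.

Differentiating (4), with $\psi$ and $\psi'$ evaluated at $Q_i\cdot\Delta K$, gives
$$\dot Z_i=\dot V_1+\psi\,\Delta\dot V+\psi'\,\big(\dot Q_i\cdot\Delta K+Q_i\cdot(\Delta H\,\dot W_K+\Delta\dot H\,W_K)\big)\Delta V .$$
By (2) and $w_H>0$, the term containing $\Delta\dot H$ is zero or $o(\varepsilon^{t_V})$. Therefore
$$g_Z^\pi=\alpha\,g_V^{\pi'}+\gamma\,\big[\beta\,g_Q^{\pi''}\cdot s_K+\beta'\,h_Q\cdot(s_H\dot W)\big]\,s_V .$$
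Here $(\pi',\pi'',\gamma)$ is $(1/T,\ \pi,\ \psi'(0))$ for full attention and $(\pi/T,\ 1,\ \pi\psi'(0))$ for causal attention.

If $\alpha=1$, set the new parameters of $Q$ to zero. The bracket vanishes, and $(*)$ for $V$ gives (ii).

If $\alpha=0$, exactly one of $\beta,\beta'$ is one, because $\beta'=1$ forces $W_\ell=W_K$, and then $Q$ has no tangent. By $(*)$ and $s_H\ne0$, the new parameters of $Q$ and $K$ can make the bracket nonzero. The pair $(h_V,s_V)$ is still arbitrary, which gives (ii). ∎

### A.3 A CONNECTED SET OF REGULAR POINTS

If every stabilizer is positive, the next lemma holds with $\Omega$ equal to the whole space.

**Lemma 3.** There is a connected open set $\Omega$ of full measure that consists of regular points. It places no restriction on $\dot W$, and it contains the limit $p_0$ of every curve satisfying Lemma 2.

*Proof.* Order the nodes topologically, with inputs first. Call the rows of the coefficient of $\varepsilon^v$ the *leading rows*. Let $\Omega_r$ be the set of parameters of the first $r$ nodes at which no anchored node among them has a constant leading row in any example.

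Normalizations with $\delta=0$ read anchored nodes, and $\Pi$ annihilates only constant vectors. So Lemma 1 shows inductively that the leading rows are defined and analytic, and that $\Omega_r$ is open. By continuity, every leading row of a node at $p_0$ equals its vector $h$ from Lemma 2. Hence $p_0$ projects into every $\Omega_r$.

Assume that $\Omega_{r-1}$ is connected and has full measure, and consider the fibres of $\Omega_r$ over it. Nothing is removed at an unanchored node or at a normalization. At an input we remove finitely many subspaces of codimension at least two.

For the other nodes, note that each leading row $y$ of a projection is a linear function of the new parameters. This function is surjective or zero, and it is surjective when the projection is anchored. Each row removes the following set.

- **Affine node.** If $y$ contributes and is surjective, we remove an affine subspace of codimension at least two. Otherwise the row is inherited from an anchored $A$, and we remove nothing.
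- **Activation.** The analytic set of $y$ with $\varphi(y)$ constant has countably many points for each value of $y_1$. Its dimension is at most one, so its codimension is at least two.
- **Gate.** Let $x$ be the non-constant leading row of $A$. The $y$ with $x\odot y$ constant form a proper subspace. Its codimension is at least two when $x$ has two nonzero entries. This is so at $p_0$, and hence, by analyticity, on a dense open subset of $\Omega_{r-1}$.

Thus every fibre has full measure, and the fibres over a dense set are connected. By Fubini's theorem, $\Omega_r$ has full measure.

Suppose that $\Omega_r$ is the disjoint union of two nonempty open sets. Their projections are open and cover the connected set $\Omega_{r-1}$, so they overlap in a nonempty open set. That set contains a point whose fibre is connected and meets both parts, a contradiction. Take $\Omega$ to be the last $\Omega_r$, with the remaining coordinates free. ∎

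### A.4 PROOF OF THEOREM 1

**Lemma 4 (Non-cancellation).** Let $t_\ell<\infty$. Under the label condition, the coefficient of $\varepsilon^{t_\ell}$ in $\dot{\mathcal L}$ is a nonzero analytic function on $\Omega$. Without that condition, the same holds for the difference of the first two entries of $\dot f_1$.

*Proof.* Let $t(\eta)$ be the power of the logits when the inputs have $w=\eta$. The table uses only sums, minima and subtraction of the finite numbers $v$. So $t(\eta)$ is finite and continuous, with $t(0)=t_\ell$. Choose $\eta>0$ with $t(\eta)<t_\ell+1$.

Apply Lemma 2, and apply $(*)$ to the final projection. Along the curve (3), every example has $f_j\to f_0$ and $\dot f_j=\varepsilon^{t(\eta)}(g+o(1))$. If the logits have $v>0$, then $f_0=0$ and $g$ is arbitrary. If they have $v=0$, the pair $(f_0,g)$ is arbitrary. The label condition lets us choose $R(f_0)\cdot g\ne0$, and then
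$$\dot{\mathcal L}(\varepsilon,p(\varepsilon))=\varepsilon^{t(\eta)}\big(R(f_0)\cdot g+o(1)\big).\tag{5}$$

Suppose that the coefficient of $\varepsilon^{t_\ell}$ vanished on $\Omega$. Lemma 1 would give $\dot{\mathcal L}=O(\varepsilon^{t_\ell+1})$ uniformly near $p_0\in\Omega$, contradicting (5). For the second claim, choose $g_1\ne g_2$ and argue in the same way. ∎

Part (a) of Theorem 1 is Lemma 1 with $U_b=C_b^\top u_b$.

For part (b), differentiate along a direction $\dot U_a$ in all tensors of group $a$. The two coefficients of $\varepsilon^{t_a}$ are nonzero analytic functions of $(\omega,U,\dot U_a)$, as one sees by restricting $\dot U_a$ to a tensor with $t_\ell=t_a$. By Lemma 3, they are nonzero almost everywhere.

Let $u$ and $u_a'$ be independent standard Gaussians. For a Gaussian matrix $\Gamma$ with $d_a\ge2$ rows, the pair $(\Gamma^\top u_a,\Gamma^\top u_a')$ has a density, since $u_a$ and $u_a'$ are almost surely linearly independent. Orthonormalizing the rows gives a Haar chart. It changes the latent coordinates by an invertible matrix, which preserves null sets. Hence $(C_a^\top u_a,C_a^\top u_a')$ has a density, and likewise so does every other $C_b^\top u_b$.

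So for almost every $\omega$, both coefficients are almost surely nonzero at $\dot U_a=C_a^\top u_a'$. The first gives
$$\|u_a'\|\,\|\nabla_{z_a}\mathcal L\|\ge|\dot{\mathcal L}|\ge c\,\varepsilon^{t_a}$$
for small $\varepsilon$ and some $c>0$. The logits converge, so the class probabilities stay bounded away from zero. The second coefficient therefore gives
$$\|u_a'\|^2\operatorname{tr}F_a\ \ge\ N^{-1}\dot f_1^\top\Sigma(f_1)\dot f_1\ \ge\ c'(\dot f_{1,1}-\dot f_{1,2})^2\ \ge\ c''\varepsilon^{2t_a}.$$
Fubini's theorem and part (a) finish the proof. ∎

### A.5 PROOF OF THEOREM 2

The function $U\mapsto\mathcal L(\theta^{(0)}+U)$ is analytic. Let $\mathcal L^{[t+1]}$ be its homogeneous Taylor part of degree $t+1$. The coefficient of $\varepsilon^t$ in the weight gradient of group $a$ is $\nabla_{U_a}\mathcal L^{[t+1]}(U)$. By Lemma 4, this is a nonzero polynomial for almost every $\omega$. Put
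$$\mathcal E(U)=U_a\cdot\nabla_{U_a}\mathcal L^{[t+1]}(U).$$
This operation multiplies each monomial by its degree in $U_a$, so $\mathcal E$ is a nonzero form of degree $t+1$. By Lemma 1,
$$u_a\cdot\nabla_{z_a}\mathcal L(\varepsilon u)=\varepsilon^t\,\mathcal E(C^\top u)+O(\varepsilon^{t+1}).$$
Together with Theorem 1(a), this gives $\operatorname{ord}_a=t$ whenever $\mathcal E(C^\top u)\ne0$. Part (a) follows.

For (b), choose a nonzero part of $\mathcal E$ that is homogeneous in each $U_b$. Its polarization $\mathcal B$ is a nonzero multilinear form with $t+1$ slots, each belonging to one group.

Reveal the rows of these groups one at a time. Put a row into the next empty slot of its group if the form in the remaining slots stays nonzero. The vectors that fail this test form a proper subspace, so each trial succeeds with conditional probability at least $1-\kappa$. At most $t+1$ groups are involved, and each needs at most $t+1$ successes. By a union bound, all slots are filled with the stated probability.

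On this event, $\mathcal B$ is nonzero on $t+1$ distinct rows. Up to a positive factor, its value is the coefficient in $\mathcal E(C^\top u)$ of the product of the corresponding latent coordinates. So $\mathcal E(C^\top u)$ is a nonzero polynomial in $u$. ∎

### A.6 PROOF OF THEOREM 3

Write $t=t_a$, and let the dot be the derivative along a direction in group $a$.

**Masks.** Replacing each ReLU by multiplication with a fixed mask $M\in\{0,1\}^{NT\times n}$ gives an analytic *masked host*. The value bounds of Lemma 1 hold for all masks.

Define the masks of the random point in topological order. Given the earlier masks, each entry of the pre-activation is analytic in $\varepsilon$. Give it mask one if it is positive for small $\varepsilon>0$, and zero if it is negative. If it vanishes for all $\varepsilon$, toss an independent fair coin.

There are finitely many mask patterns. So, almost surely, an entry that vanishes for all $\varepsilon$ vanishes for all values of the parameters. For each small $\varepsilon>0$, the ReLU host therefore agrees with its masked host in a neighbourhood of the current weights, and the two have the same gradient. The estimates of Lemma 1 apply to ReLU with $k=1$, so this gradient is $O(\varepsilon^t)$.

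Negating the incoming weights and bias of unit $c$, and flipping its coins, preserves the law. It replaces the mask column $M_c$ by $\mathbf 1-M_c$, and leaves the earlier masks and the other columns unchanged. Conditionally on those, $M_c$ and $\mathbf 1-M_c$ therefore have the same law.

**One layer at a time.** Let host $r$ use the drawn masks at the first $r$ ReLU nodes and the identity at the others. Call it *live* if the coefficient of $\varepsilon^t$ in $\dot{\mathcal L}$ is not identically zero in $p$. Host $0$ is live by Lemma 4.

Suppose that host $r-1$ is live. Choose a point $p^*$ at which its coefficient is nonzero, depending only on the first $r-1$ masks. Let $q_c$ collect the coordinates of $p$, tangent coordinates included, that belong to the incoming and outgoing weights and the bias of unit $c$ in the $r$-th ReLU node. Hold all other coordinates at $p^*$.

That node reaches the logits only through the terms $HW$ of the projections that read it. Write the list of these terms as $G=\sum_cG_c$, a sum over units. Let $\zeta(M_c,q_c)$ list the Taylor coefficients of $G_c$ and $\dot G_c$ up to $\varepsilon^t$. The function $\zeta$ is the same for all units and is linear in $M_c$. Scaling the outgoing coordinates of $q_c$ scales $\zeta$ by the same factor.

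Since $v_Y\ge1$, we have $G=O(\varepsilon)$. Also, $\dot{\mathcal L}$ is analytic in $(\varepsilon,G)$ and affine in $\dot G$. Its coefficient of $\varepsilon^t$ is therefore
$$\Phi\Big(\sum_c\zeta(M_c,q_c)\Big)$$
for a polynomial $\Phi$ of degree at most $t+1$. By the choice of $p^*$, $\Phi$ is nonzero on $\mathcal S=\operatorname{span}\{\zeta(\mathbf 1,q):q\}$. So is one of its homogeneous parts. Let $D\le t+1$ be its degree and $\mathcal B$ its symmetric multilinear form.

Reveal the columns $M_c$ in turn. Suppose that $i<D$ slots have been filled so that $\mathcal B(\zeta_1,\dots,\zeta_i,\cdot,\dots,\cdot)$ is nonzero on $\mathcal S^{D-i}$. Then some $\zeta(\mathbf 1,q)$ can fill the next slot with the same property. Now
$$\zeta(\mathbf 1,q)=\zeta(M_c,q)+\zeta(\mathbf 1-M_c,q),$$
so at least one of the two summands can fill it too. By the symmetry of $M_c$, unit $c$ fills the slot with conditional probability at least $1/2$. All $D$ slots are thus filled, by distinct units, except with probability at most $\Pr[\operatorname{Bin}(n_r,\frac12)\le t]$.

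When they are filled, the coefficient of $\lambda_1\cdots\lambda_D$ in $\Phi(\sum_i\lambda_i\zeta_i)$ is $D!\,\mathcal B(\zeta_1,\dots,\zeta_D)\ne0$. So this polynomial is nonzero at some $\lambda$. We realize that point by scaling the outgoing weights of the chosen units and setting those of the others to zero. Hence host $r$ is live.

**Conclusion.** By a union bound, the fully masked host is live with the stated probability. For each of the finitely many live mask patterns, the coefficient has a null zero set. The random point $(\omega,U,C_a^\top u_a')$ has a density, as in Appendix A.4, and almost surely avoids all these sets. ∎

### A.7 PROOF OF PROPOSITION 1

The bounds of Lemma 1 persist. In (i), the array $B+X_jE$ is bounded and has no tangent. In (ii), fixed matrices preserve the bounds on values and tangents, and matrices with equal row sums also preserve the bound on token differences. Without attention, the powers $w$ do not enter $v$ or $t$.

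The coefficients in Lemma 4 are analytic on the whole enlarged parameter space. Setting the coordinates of $E$, of the $W_i$ and of their tangents to zero recovers a standard host. So these coefficients are not identically zero. The remaining arguments of Appendices A.4–A.6 apply unchanged, with the weights of a ReLU unit now including its entries in every $W_i$. ∎

### A.8 PROOF OF COROLLARY 1

Every residual branch has $v\ge1$, and a power $w$ at least that of the stream. The stream therefore keeps its pair $(v,w)$, which is $(0,0)$ in (a) and $(1,m)$ in (b). Once a tangent enters the stream, the skip connections preserve its power, no later layer lowers it, and the head adds one. A tangent at an attention output thus gains two on its way to the logits.

In (a), each of $Q,K,V$ has $(v,w)=(1,1)$. Equation (1) gives $2$ for the query and key matrices and $0$ for the value matrix, so their orders are $4$, $4$ and $2$. The output matrix and both feed-forward matrices enter the stream with $t=1$. The head reads a node with $v=0$.

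In (b), each of $Q,K,V$ has $(v,w)=(1,m+1)$. For the query matrix, $t_Q=1$ and (1) gives $1+2(m+1)$. For the key matrix it gives $1+m+(m+1)$, and for the key bias it gives $\infty$. Adding two yields the stated values.

Equation (5) of Anonymous (2027) gives the attention output the backward power $2$. Even after every token-constant term of the values is discarded, it gives the score the backward power $2+(m+1)$. It then adds the forward power $1$ of the other score factor and the forward power $1$ of the block's input, for a total of $m+5$. ∎
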